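# THE COST OF FOLLOWING THE CENTRAL PATH IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central curve of a semidefinite program with $n\times n$ matrices has degree at most $2^{n(n+1)/2}$. We show that path-following methods can be forced to pay almost this much. For any prescribed polynomial factor, we construct programs with integer data of polynomial bit size on which every trajectory that stays within that factor of the central path needs $2^{n^{2-o(1)}}$ steps to reach a specified, doubly exponentially small, gap. The steps may be segments, geodesics, or arcs of polynomial degree, and the bound covers wide neighborhoods and all self-concordant barriers with polynomial parameter. Conversely, the central path of a bounded, strictly feasible program can be followed within a factor $4n$ by a number of group orbits that is polynomial in $n$ and in the degree, whatever the data and the accuracy.

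## 1. Introduction

Our object of study is the semidefinite program
$$\text{Maximize } C\bullet X \text{ subject to } \mathcal A(X)=\mathbf b \text{ and } X\succeq 0, \tag{1}$$
where $X$ is a real symmetric matrix of size $n$. Throughout, the feasible region $\mathcal P$ is bounded, it contains a positive definite matrix, and the objective is not constant on it. The *gap* of a feasible matrix is the optimal value minus its objective value.

For $\mu>0$ let $X^*(\mu)$ maximize $C\bullet X+\mu\log\det X$ over $\mathcal P$, and let $X^*(\infty)$ maximize $\log\det X$. These are the *central points*, and they form the *central path*. For finite $\mu$ they are the positive definite solutions of
$$\mathcal A(X)=\mathbf b,\qquad \mathcal A^*\mathbf y-S=C,\qquad XS=\mu I. \tag{2}$$
The Zariski closure of these triples $(X,S,\mu)$ is the *central curve*. We write $\delta$ for its degree. Bézout's inequality gives $\delta\le 2^{n(n+1)/2}$.

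Does an interior point method have to pay for this degree? Such a method need not track the path exactly, so we allow much room. Positive definite matrices $X,Y$ are *$K$-close* if $K^{-1}X\preceq Y\preceq KX$. The *tube* $\mathcal N_K$ consists of all matrices, feasible or not, that are $K$-close to a central point. By Lemma 3, tubes contain the usual wide neighborhoods and the central paths of other barriers.

We also allow curved steps. An arc has *order at most $D$*, where $D\ge1$, if each linear hyperplane either contains it or meets it in at most $D$ points. This holds for polynomial and rational arcs of degree $D$. By Descartes' rule it holds for arcs $\mu\mapsto\sum_{i=1}^D\mu^{\alpha_i}Y_i$ with arbitrary real exponents. In particular, the *scaling arcs*
$$\tau\mapsto G\,e^{\tau H}\,Y_0\,e^{\tau H}G^T\qquad (G \text{ invertible},\ H\text{ diagonal},\ Y_0\succ0)$$
have order at most $n^2$. The geodesics of the positive definite cone are the case $Y_0=I$.

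**Theorem 1.** *There is a constant $c$ such that, for each large $n$, some integer $N\ge n^2e^{-c\sqrt{\log n}}$ has the following property. For every integer $K\ge1$ there is a program (1) of size $n$, with integer data of bit size polynomial in $n$ and $\log K$, such that:*

*(a) The point $X^*(\infty)$ has gap at least $n^{-4}$.*

*(b) Let a continuous curve in $\mathcal N_K$ start $K$-close to a central point of gap at least $2^{-n}$, and end $K$-close to a central point of gap at most $\varepsilon=(nK)^{-100^N}$. If the curve is a union of arcs of order at most $D$, then there are at least $2^N/D$ arcs.*

The exponent $2$ cannot be raised:

**Theorem 2.** *For every program (1), any two central points with finite parameters are joined inside $\mathcal N_{4n}$ by $O((n+\delta)^5)\le2^{O(n^2)}$ scaling arcs.*

The accuracy in Theorem 1 has to be tiny, because the short-step method needs only $O(\sqrt n\log(1/\varepsilon))$ steps. Curved steps might have reduced this to a polynomial in the input size and $\log\log(1/\varepsilon)$. Theorem 1 rules that out. It assumes that the arcs between iterates stay in the tube. Theorem 2 is a geometric statement rather than an algorithm, and its arcs may leave the affine hull of $\mathcal P$. We do not know whether the factor $e^{-c\sqrt{\log n}}$ can be removed.

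De Loera and Sturmfels [8] expressed the degree for linear programs as a matroid invariant. They connected such invariants with the performance of interior point methods, and named semidefinite programming as the next case; see also [9]. The generic semidefinite degree was studied in [11], and a bound of the form $2^{O(n^2)}$ appears in [5]. Fawzi and Safey El Din [10] showed that the boundary of the polar of a spectrahedron can have degree $2^{\Omega(n^2)}$. These results count complex solutions and give no lower bound for algorithms.

The closest work to Theorem 1 is that of Allamigeon, Benchimol, Gaubert and Joswig [2]. They found linear programs, with coefficients of exponential bit size, that require $2^{\Omega(n)}$ straight steps in a wide neighborhood. Allamigeon, Gaubert and Vandame [4] extended this to all self-concordant barriers. From these papers and [3] we take the principle that a central point is essentially the largest point among those with no larger gap. Linear programs cannot yield Theorem 1, since their central curves have degree at most $2^n$. For geodesic steps see [16], and for superlinear methods based on the ramification of the path see [13].

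Section 2 explains the mechanism on an example, and Section 3 proves Theorem 2. In Section 4 we pack $m$ products into a matrix of size $m^{1/2+o(1)}$. Section 5 uses this to build a substitute for a polygon with $2^N$ widely separated vertices. Section 6 removes the large coefficients and proves Theorem 1.

## 2. Polygons Inscribed in a Parabola

Call a positive definite $Y\in\mathcal P$ *$\kappa$-dominant* if $X\preceq\kappa Y$ for all $X\in\mathcal P$ whose gap is at most that of $Y$. The *wide neighborhood* with parameter $\nu\in(0,1]$ consists of the positive definite $Y\in\mathcal P$ for which some dual slack $S=\mathcal A^*\mathbf y-C\succ0$ satisfies $\lambda_{\min}(YS)\ge\nu\,(Y\bullet S)/n$. The following facts are standard.

**Lemma 3.** *(a) Points of the wide neighborhood are $(n/\nu)$-dominant, and central points are $n$-dominant. Moreover, $X\preceq nX^*(\infty)$ for all $X\in\mathcal P$.*

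*(b) Points on the central path of a $\vartheta$-self-concordant barrier for $\mathcal P$ are $4\vartheta$-dominant.*

*(c) A $\kappa$-dominant point is $\max(n,\kappa)$-close to the central point with the same gap, or to $X^*(\infty)$ if its gap exceeds that of $X^*(\infty)$.*

*Proof.* If $X$ has no larger gap than $Y$, then $X\bullet S\le Y\bullet S$. Together with $S\succeq\frac{\nu}{n}(Y\bullet S)Y^{-1}$, this gives $\operatorname{tr}(Y^{-1}X)\le n/\nu$. Central points with finite $\mu$ are the case $\nu=1$, and $\operatorname{tr}(X^*(\infty)^{-1}X)=n$ on $\mathcal P$. This proves (a).

In (b), the barrier has a nonnegative derivative at $Y$ in the direction $X-Y$. Hence the local norm of $X-Y$ is at most $\vartheta+2\sqrt\vartheta\le3\vartheta$ [14, Theorem 4.2.5]. The Dikin ellipsoid lies in $\mathcal P$, so $Y-(X-Y)/(3\vartheta)\succeq0$. For (c), use the dominance of each of the two points. ∎

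We record a consequence of (a).

> $(*)$ If $Y$ is $K$-close to a central point of gap $\Delta$, then each diagonal entry of $Y$ is within a factor $nK$ of the maximum of that entry over the feasible points of gap at most $\Delta$.

For an example, take a large $T$. Let $\Pi$ be the convex hull of $(0,0)$, $(1,0)$ and the points $(y^2,y)$ with $y=1,T^{-2},\dots,T^{-2k}$. Consider the program
$$\text{Minimize } g\ \text{ subject to }\ (g,p)\in\Pi,\quad q\ge0,\quad \begin{pmatrix}1&q\\ q&g\end{pmatrix}\succeq0 .$$
At gap $g\le1$ the maximum of $q$ is $\sqrt g$. Thus $q^2/g$ is bounded above and below in the tube, and a segment with this property changes $g$ by a bounded factor. So the number of *straight* steps is unbounded already for fixed $n$. A single scaling arc, however, follows a parabola forever.

The polygon obstructs curved steps too. The maximum of $p$ is $y$ when $g=y^2$. For $y>T^{-2k}$ the valid inequality
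$$p\le g/y+y/T^2 \tag{3}$$
shows that this maximum is at most $2y/T^2$ when $g=y^2/T^2$. If $T$ is large compared with $nK$, then by $(*)$ every curve that follows the path crosses the hyperplane $\sqrt T\,p=q$ about $2k$ times.

Here each vertex costs one row of the matrix. But we only used that the vertices are feasible and that (3) holds. We shall obtain these two properties for $2^N$ vertices with a matrix of size $N^{1/2+o(1)}$.

## 3. Annuli on the Central Curve

**Lemma 4.** *The central curve is irreducible, and $\delta\le2^{n(n+1)/2}$. For all finite $\mu,\mu'>0$ we have $X^*(\mu)\preceq n(1+\mu/\mu')X^*(\mu')$.*

*Proof.* The linear equations in (2) confine $(X,S,\mu)$ to an affine space of dimension $\binom{n+1}2+1$. There the path satisfies the $\binom{n+1}2$ quadrics $XS+SX=2\mu I$. At a central point, diagonalize $X$ and $S$ orthogonally, with eigenvalues $x_i,s_i$. A kernel vector $(X',S')$ of the Jacobian, with $\mu$ fixed, satisfies $(s_i+s_j)X'_{ij}=-(x_i+x_j)S'_{ij}$ and $X'\bullet S'=0$. Hence it is zero. So the path is analytic, its Zariski closure is an irreducible component of this intersection of quadrics, and Bézout's inequality applies.

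For two central triples we have $(X_1-X_2)\bullet(S_1-S_2)=0$. Thus $X_1\bullet S_2\le n(\mu_1+\mu_2)$, and $S_2=\mu_2X_2^{-1}$ gives the last claim. ∎

The next proof cuts the curve into annuli on which the path is nearly monomial. For scalar functions this is a familiar device; see [7].

*Proof of Theorem 2.* Put $\beta=n+\delta$ and $X(\tau)=X^*(e^\tau)$. By Lemma 4, points with $|\tau-\tau'|\le1$ are $4n$-close. The geodesic between two $K$-close matrices is $K$-close to both. So a $\tau$-interval of length $\ell$ costs at most $\lceil\ell\rceil$ arcs.

The normalized projective curve has genus at most $\binom{\delta-1}2$ and at most $\delta$ points at infinity. By the Riemann–Hurwitz formula, the function $\mu$ has at most $\delta^2$ critical values on it. Cut the $\tau$-interval at $\log|\mu|$ for each finite nonzero value $\mu$ that is critical or is taken at a point at infinity. This leaves $O(\beta^2)$ intervals, and we show that each costs $O(\beta^3)$ arcs.

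We may assume that the interval is longer than a large multiple of $\beta^3$. After a shift it is $(-40\beta^2,T+40\beta^2)$. Both $X$ and $X^{-1}=S/\mu$ extend holomorphically to the vertical strip over it, with period $2\pi i\rho$ for an integer $1\le\rho\le\delta$. After a congruence, $X(0)=I$ and $X(T)=e^{2TH}$, where $H=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. Lemma 4 gives $|\alpha_j|\le1$. Set
$$Z(\tau)=e^{-\tau H}X(\tau)e^{-\tau H}.$$

We claim that the entries of $Z$ and $Z^{-1}$ are bounded by some $B=e^{O(\beta^2)}$ for $0\le\operatorname{Re}\tau\le T$. Let $f$ be a nonconstant entry of $X$ or $X^{-1}$. The equations $f=0$ and $f=1$ are hyperplane sections of the curve, so their solutions have at most $2\delta$ real parts. Hence $f$ omits $0$ and $1$ on a disc of radius $2\pi\delta$ in the strip, with real center $\tau'<0$. Lemma 4 gives $|f(\tau')|\le2ne^{40\beta^2}$.

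Schottky's theorem, in the form of [1], says that a holomorphic function $\varphi$ on the unit disc that omits $0$ and $1$ satisfies
$$\log|\varphi(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\bigl(7+\log^+|\varphi(0)|\bigr).$$
The disc of half the radius contains a full period. So $|f|\le e^{O(\beta^2)}$ on the line $\operatorname{Re}\tau=\tau'$, and the corresponding entry of $Z^{\pm1}$ obeys a bound of the same form there. For constant $f$ this is immediate. The same argument, applied to $e^{-TH}Xe^{-TH}$, gives such a line to the right of $T$. The moduli of the entries of $Z^{\pm1}$ are periodic, so the maximum principle proves the claim.

Now expand $X_{jj}(\tau)=\sum_kc_ke^{k\tau/\rho}$. Cauchy's estimates on the lines $\operatorname{Re}\tau=0$ and $\operatorname{Re}\tau=T$ give
$$B^{-1}\le \frac1{(Z^{-1})_{jj}(T/2)}\le Z_{jj}(T/2)\le B\sum_{k\in\mathbb Z}e^{-|k/\rho-2\alpha_j|T/2}.$$
Therefore $2\alpha_j$ is within $O(\beta^2/T)$ of a multiple of $1/\rho$. Replace it by that multiple. The bounds on $Z^{\pm1}$ keep the form $e^{O(\beta^2)}$, and now $Z$ has period $4\pi i\rho$.

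Let $Y_0$ be the constant Fourier coefficient of $Z$, a real symmetric matrix. For real $\tau\in[\ell,T-\ell]$ with $\ell\ge2\rho$, Cauchy's estimates give $\|Z(\tau)-Y_0\|\le e^{O(\beta^2)-\ell/(2\rho)}$. We also have $Z(\tau)\succeq e^{-O(\beta^2)}I$. So for a suitable $\ell=O(\beta^3)$, the scaling arc $e^{\tau H}Y_0e^{\tau H}$ is $2$-close to $X(\tau)$ on $[\ell,T-\ell]$. Two geodesics attach it to the path, and the rest of the interval has length $O(\beta^3)$. ∎

## 4. Many Products in One Matrix

We use Behrend's sets [6] in the manner of Ruzsa and Szemerédi [17], to place independent scalar products inside one matrix product. Relaxing polynomials by a linear functional is the moment method [12].

Take indeterminates $w,w'$, and indeterminates $P_e,F_e,Q_e$ for each *gate* $e=1,\dots,m$. The *gate monomials* are $w^2P_e^i$ and $w'^2Q_e^i$ for $0\le i\le2$, and $ww'F_eP_e^iQ_e^j$ for $i,j\in\{0,1\}$.

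**Lemma 5.** *There are an integer $s\le\sqrt m\,e^{O(\sqrt{\log m})}$ and a symmetric matrix $M$ of size $4s$, whose entries are polynomials in these indeterminates with integer coefficients between $0$ and $s$, such that:*

*(a) $M\succeq0$ at every real point where all $|F_e|\le1$.*

*(b) Let $\Lambda$ be a linear functional on polynomials, with $\Lambda(M)+\theta I\succeq0$ and $\theta\ge0$. For any $\bar P,\bar Q\in\mathbb R^m$, the numbers*
$$\Sigma=\sum_e\Lambda\bigl(w^2(P_e-\bar P_e)^2\bigr)+\theta(1+\|\bar P\|^2),\qquad \Sigma'=\sum_e\Lambda\bigl(w'^2(Q_e-\bar Q_e)^2\bigr)+\theta(1+\|\bar Q\|^2)$$
*are nonnegative, and every gate satisfies*
$$\bigl|\Lambda\bigl(ww'F_e(P_e-\bar P_e)(Q_e-\bar Q_e)\bigr)\bigr|\le s\sqrt{\Sigma\Sigma'}.$$

*The same $s$ serves for any smaller number of gates.*

*Proof.* Let $k=2^j$ and $\ell=(3k)^j$. Consider the integers in $[0,\ell)$ whose $j$ digits in base $3k$ are all less than $k$. Let $\mathcal B$ consist of those whose digit vector has the most frequent Euclidean norm. Then $|\mathcal B|\ge k^j/(jk^2)=\ell e^{-O(j)}$. If $a_1+a_2+a_3=3a$ holds in $\mathcal B$, there are no carries, and strict convexity gives $a_1=a_2=a_3=a$. Choose the least $j$ with $\ell|\mathcal B|\ge m$, and put $s=4\ell$. This has the required size.

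Label the gates by distinct pairs $(i,a)\in\{1,\dots,\ell\}\times\mathcal B$. Form $s\times s$ matrices $P,F,Q$ with $P_e$ in position $(i,i+a)$, with $F_e$ in position $(i+a,i+2a)$, with $Q_e$ in position $(i+2a,i+3a)$, and with zeros elsewhere. By the choice of $\mathcal B$,
$$(PFQ)_{i,\,i+3a}=P_eF_eQ_e. \tag{4}$$
Define
$$M=L\begin{pmatrix}sw^2I&ww'F\\ ww'F^T&sw'^2I\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I&0\\P&0\\0&I\\0&Q^T\end{pmatrix}.$$
If all $|F_e|\le1$, then $\|F\|\le s$, which proves (a).

For (b), arrange $\bar P,\bar Q$ as matrices in the same way, and put
$$W=\begin{pmatrix}-\bar P&I&0&0\\0&0&-\bar Q^T&I\end{pmatrix}.$$
The matrix $W(\Lambda(M)+\theta I)W^T$ is positive semidefinite. Its two diagonal blocks have traces at most $s\Sigma$ and $s\Sigma'$. Its off-diagonal block is $\Lambda\bigl(ww'(P-\bar P)F(Q-\bar Q)\bigr)$. Apply (4) to the shifted matrices and take a $2\times2$ principal minor. ∎

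A *compressed block* is a constraint $\Lambda(M)+\theta I\succeq0$ in which $\Lambda$ is prescribed on gate monomials by affine forms in our variables. Each monomial of $M$ with no prescribed value receives a new free variable.

## 5. The Rigid Lift

Fix $N$, and take $s$ from Lemma 5 for some $m\ge N$. Fix an integer $t\ge8s$ with $\eta:=4sN/t^3\le1$. Put $t_e=t^{32^{N-e}}$ for $0\le e\le N$, and put $\lambda_e=t_e^{10}$. For $\sigma\in\{0,1\}^N$ define
$$U_e=\prod_{1\le i\le e}\lambda_i^{\sigma_i},\qquad V_e=\prod_{e<i\le N}\lambda_i^{\sigma_i},\qquad x=U_eV_e.$$
Then $1\le V_e\le t_e^{1/3}$, and in particular $1\le x\le t_0^{1/3}$. Any two of the $2^N$ values of $x$ differ by a factor of at least $t^9$. They will play the role of the vertices in Section 2.

Let $J=\frac12\mathbb Z\cap[-3,3]$. For $1\le e\le N$, let $E_e$ be an unknown linear functional on the span of the functions
$$\sigma_e^i\,U_{e-1}^j\,V_e^k\qquad(i\in\{0,1\},\ j,k\in J).$$
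Here we regard $U_{e-1}>0$, $\sigma_e\in\{0,1\}$ and $V_e>0$ as independent coordinates, so these functions are a basis. In these coordinates $U_e=U_{e-1}\lambda_e^{\sigma_e}$, $V_{e-1}=\lambda_e^{\sigma_e}V_e$ and $x=U_eV_e$.

Our variables are the values of the $E_e$ on these bases, numbers $h_k$ for $k\in J$, and $\theta\ge0$. For $j,k\in J$ and $1\le e<N$ we impose
$$E_e[U_e^jV_e^k]=E_{e+1}[U_e^jV_e^k],\qquad E_1[U_0^jV_0^k]=h_k,\qquad E_N[U_N^jV_N^k]=h_j. \tag{5}$$
These equations imply $E_e[x^k]=h_k$ for all $e$.

Consider the six *families* $(w,P_e)$ and the four *factors* $F_e$ given by
$$(1,\ t_e^7\sigma_e),\qquad (x^{\pm1/2},\ t_e^3\sigma_e),\qquad (x^{\pm1},\ 1),\qquad (x^{-1/2},\ t_{e-1}U_{e-1}), \tag{6}$$
$$F_e\in\{1,\ \sigma_e,\ 1/V_e,\ V_e/t_e\}.$$
For each ordered pair of families $(w,P_e)$, $(w',Q_e)$ and each factor, we impose a compressed block with $N$ gates. On a gate monomial of gate $e$, its functional $\Lambda$ is $E_e$ applied to the corresponding function. The values on $w^2$ and $w'^2$ do not depend on $e$, so this is consistent. Finally we impose
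$$\begin{pmatrix}h_0&h_1\\h_1&h_2\end{pmatrix}+\theta I\succeq0,\qquad\begin{pmatrix}h_{-1}&h_0\\h_0&h_1\end{pmatrix}+\theta I\succeq0. \tag{7}$$
We call all these constraints the *rigid system*. Its matrices have total size $O(s)$.

**Proposition 6.** *Let $y$ be the value of $x$ at a point $\bar\sigma\in\{0,1\}^N$.*

*(a) For each $\omega\ge0$ the rigid system has a solution with $\theta=0$ and $h_k=\omega y^k$, in which all variables lie between $0$ and $\omega t_0^{O(1)}$.*

*(b) If a solution satisfies $h_2\le g$ and $h_{-2}\le z$, where $g,z\ge0$, then*
$$h_0\le 5g/y^2+\eta y^2z+t_0^5\theta. \tag{8}$$

*Proof.* For (a), take every functional to be $\omega$ times evaluation at $\bar\sigma$. All factors lie in $[0,1]$ there, so Lemma 5(a) applies.

For (b), a bar denotes the value at $\bar\sigma$, and $r=x/y$. The idea is to show that certain measures of the distance from $\bar\sigma$ are bounded by a small fraction of their own maximum. Center the families (6) at $\bar\sigma$, except that $(x^{\pm1},1)$ is centered at $0$. After scaling by powers of $y$, the functions $w(P_e-\bar P_e)$ become
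$$a_e=t_e^7(\sigma_e-\bar\sigma_e),\quad b_e^\pm=t_e^3r^{\pm1/2}(\sigma_e-\bar\sigma_e),\quad c_e^\pm=r^{\pm1},\quad d_e=t_{e-1}\frac{U_{e-1}-\bar U_{e-1}}{\sqrt{xy}}.$$
The last formula also defines $d_{N+1}$. Let
$$\mathcal D=\max_{\phi\in\{a,b^\pm,c^\pm,d\}}\ \sum_{e=1}^NE_e[\phi_e^2]\ +\ t_0^4\theta .$$
The scaled $\theta$-terms in Lemma 5 are at most $y^2(1+Nt_0^2y^2)\theta\le t_0^4\theta$. So that lemma gives $\mathcal D\ge0$ and
$$|E_e[F_e\phi_e\psi_e]|\le s\mathcal D \tag{9}$$
for any two of the six families and any of the four factors.

Fix $e$ and drop it from the notation. Write $T=t_e$, $\lambda=T^{10}$, $U=U_{e-1}$ and $V=V_e$. Thus $t_{e-1}=T^{32}$, $x=U\lambda^\sigma V$, $y=\bar U\lambda^{\bar\sigma}\bar V$, and $1\le\bar V\le T$. We use three identities.

*First,* $(\sigma-\bar\sigma)^2=(-1)^{\bar\sigma}(\sigma-\bar\sigma)$. Hence $(b^\pm)^2=(-1)^{\bar\sigma}T^{-1}ac^\pm$, and (9) gives
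$$|E_e[(b^\pm)^2]|\le s\mathcal D/T. \tag{10}$$

*Second,* the function $a^2$ vanishes unless $\sigma\ne\bar\sigma$. If $\bar\sigma=0$, multiply it by $1=U/\bar U-(U-\bar U)/\bar U$, and note that $U/\bar U=r\bar V/(\lambda V)$ when $\sigma=1$. If $\bar\sigma=1$, multiply it by $1=\bar U/U+(U-\bar U)/U$, and note that $\bar U/U=V/(r\lambda\bar V)$ when $\sigma=0$. The results are
$$a^2=\begin{cases}T^{-2}\,\bar V\,V^{-1}(b^+)^2-T^{-21}\,\bar V\,b^+d&\text{if }\bar\sigma=0,\\[2pt] T^{-2}\,\bar V^{-1}V\,(b^-)^2-T^{-21}\,V\,b^-d&\text{if }\bar\sigma=1.\end{cases}$$
In both cases (9) gives
$$|E_e[a^2]|\le(T^{-1}+T^{-20})\,s\mathcal D\le2s\mathcal D/T. \tag{11}$$

*Third,* we have the two expressions
$$U_e-\bar U_e=\lambda^\sigma(U-\bar U)+(\lambda-1)\bar U(\sigma-\bar\sigma)=\lambda^{\bar\sigma}(U-\bar U)+(\lambda-1)U(\sigma-\bar\sigma).$$
Multiply them together, and use $U\bar U/(xy)=1/(\lambda V\bar V)$ for $\sigma\ne\bar\sigma$. This yields
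$$d_{e+1}^2=T^{-62}\lambda^{\sigma+\bar\sigma}d^2+(\lambda-1)T^{-33}\Bigl(\frac{b^+}{V}+\frac{b^-}{\bar V}\Bigr)d+\frac{(\lambda-1)^2}{\lambda T^{12}}\cdot\frac{a^2}{V\bar V}.$$
Since $\lambda^\sigma=1+(\lambda-1)\sigma$, inequality (9) gives
$$|E_e[d_{e+1}^2]|\le(T^{-42}+2T^{-23}+T^{-2})\,s\mathcal D\le s\mathcal D/T. \tag{12}$$

By (5) we have $E_1[d_1^2]=0$, and $E_e[d_{e+1}^2]=E_{e+1}[d_{e+1}^2]$ for $e<N$. Sum (10), (11) and (12) over $e$. For $\phi\in\{a,b^\pm,d\}$ we obtain $\sum_eE_e[\phi_e^2]\le4s\mathcal D/t\le\mathcal D/2$. For $\phi=c^\pm$ the sum equals $Nh_{\pm2}y^{\mp2}$. Therefore
$$\mathcal D\le2N(g/y^2+y^2z)+2t_0^4\theta. \tag{13}$$
The last equation in (5), together with (12) for $e=N$, now gives
$$\bigl|E_N[(r-1)^2/r]\bigr|=t^{-2}\bigl|E_N[d_{N+1}^2]\bigr|\le s\mathcal D/t^3. \tag{14}$$

Finally, apply $E_N$ to the identity
$$4r^2+\frac{2(r-1)^2}{r}-1=(2r-1)^2+\frac{3(2r-1)^2}{2r}+\frac1{2r}.$$
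By (7) and $y\ge1$, the right side contributes at least $-13y\theta$. Hence $h_0\le4g/y^2+2s\mathcal D/t^3+13y\theta$ by (14). Substituting (13) proves (8). ∎

## 6. Small Coefficients and the Lower Bound

The coefficients of the rigid system are huge. We now let the program compute them by repeated squaring, as in Khachiyan's example [15]. Arithmetic circuits were first simulated by semidefinite programs, with one small block per operation, in [18]. Here we need compressed blocks.

Fix $n$ and $K$, and put $R=nK$ and $t=R^6$. Let $N$ be the largest integer for which the block diagonal matrix below has size at most $n$, and pad that matrix with ones. It has a bounded number of blocks, each compressed block has $O(N)$ gates, and its size does not depend on $K$. We use one value of $s$ for all blocks. Hence $N\ge n^2e^{-c\sqrt{\log n}}$. Since $s\le n$ and $N\le n^2$, Proposition 6 applies with $\eta\le R^{-14}$. All estimates below hold once $n$ exceeds an absolute constant.

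Put $u_l=t^{-2^l}$ for $0\le l\le6N$. Thus $u_{l+1}=u_l^2$ and $1/t_e=u_{5(N-e)}$. We write $u=u_{6N}=t_0^{-2^N}$.

Each prescribed value and each side of an equation in the rigid system is a sum of boundedly many terms. Each term is a variable times $\pm t_e^it_{e-1}^j$, with bounded integers $i,j$. Introduce auxiliary variables that multiply or divide by one $t_e$ at a time, and let $\xi$ collect all variables other than $\theta$. The system then consists of:

- an inequality $\mathcal M(\xi)+\theta I\succeq0$, where $\mathcal M$ is linear with integer coefficients of size $O(s)$;
- $O(N)$ homogeneous linear equations with bounded integer coefficients;
- $O(N)$ *product equations* $\xi_i=u_l\xi_j$, with $l\le5N$.

Our program keeps the first two items and drops the product equations. It has further variables $z_0,\dots,z_{6N},g,g',f,q$, the equation $tz_0=1$, and the constraints (i)–(iv) below. In (i) and (ii) we suppress $w,w',F_e$ from the gate monomials, as if they were equal to $1$, and we set $\Lambda(1)=1$.

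(i) A compressed block with one gate for each $0\le l<6N$, where
$$\Lambda(P)=\Lambda(Q)=z_l,\qquad \Lambda(P^2)=\Lambda(PQ)=\Lambda(Q^2)=z_{l+1}.$$

(ii) A compressed block with one gate for each product equation $\xi_i=u_l\xi_j$, where
$$\Lambda(P)=z_l,\qquad\Lambda(P^2)=z_{l+1},\qquad\Lambda(Q)=\xi_j,\qquad\Lambda(PQ)=\xi_i .$$

(iii) The diagonal entries $\theta$, $g$, $q$, $p=2R^3(h_0+\theta)$, $g-h_2$ and $z_{6N}-h_{-2}$, and the blocks
$$\begin{pmatrix}1&g\\g&g'\end{pmatrix},\qquad\begin{pmatrix}1&g'\\g'&f\end{pmatrix},\qquad\begin{pmatrix}z_{6N}&q\\q&g\end{pmatrix}.$$

(iv) A last diagonal entry that makes the total trace equal to $R^4$.

The objective is to minimize $\sum_{l=1}^{6N}z_l+3\theta+f$. All these variables are entries of the matrix; for $z_l$ this follows from (4). The description has polynomially many variables and integer coefficients of size $R^{O(1)}$. Gaussian elimination brings it into the form (1) with polynomial bit size.

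We now exhibit feasible points. Let $\xi$ be a solution from Proposition 6(a), with $\omega=0$ or $\omega=uy^2$. Put $z_l=u_l$. In (i) and (ii), let $\Lambda$ be evaluation at $w=w'=F=1$ and $P=u_l$, with $Q=u_l$ and $Q=\xi_j$ respectively. Put
$$\theta=0,\qquad g=\gamma,\qquad g'=\gamma^2,\qquad f=\gamma^4,\qquad q=\sqrt{u\gamma}. \tag{15}$$
This point is feasible whenever $h_2\le\gamma\le1$. Indeed, $h_{-2}\le u$, and $\xi$ is so small that the entry (iv) is positive. Taking instead $\omega=0$, $\theta=g=1$, $g'=2$, $f=5$ and $q=u/2$ gives a positive definite feasible matrix. The region is bounded by (iv).

**Lemma 7.** *The gap of a feasible point is $\Delta=\sum_{l=1}^{6N}(z_l-u_l)+3\theta+f$. Every feasible point satisfies $\theta+f\le\Delta$ and $|z_{6N}-u|\le4s\Delta$. It satisfies each product equation up to an error of at most $t_0\sqrt\Delta$.*

*Proof.* Put $\rho_l=z_{l+1}-2u_lz_l+u_l^2$. Apply Lemma 5 to (i) with $\bar P=\bar Q=(u_l)_l$. It gives
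$$\Sigma=\sum_l\rho_l+\theta\Bigl(1+\sum_l u_l^2\Bigr)\ge0,\qquad|\rho_l|\le s\Sigma.$$
We have $z_0=u_0$ and $z_{l+1}-u_{l+1}=\rho_l+2u_l(z_l-u_l)$. Induction gives $|z_l-u_l|\le2s\Sigma$. Summing the same recursion gives
$$\sum_l(z_l-u_l)\ge\Sigma-2\theta-8s\Sigma/t\ge\Sigma/2-2\theta.$$
Thus $\Delta\ge\Sigma/2+\theta+f\ge0$. The point (15) with $\omega=\gamma=0$ has $\Delta=0$, so $\Delta$ is the gap. The first two bounds follow.

Now apply Lemma 5 to (ii), with centers $u_l$ and $0$. The tested quantities are the errors $\xi_i-u_l\xi_j$. The first sum in that lemma is at most $O(N)s\Sigma+2\theta=O(Ns\Delta)$. The second is at most $R^4$ by (iv). So each error is $O(sR^2\sqrt{Ns\Delta})$, which is at most $t_0\sqrt\Delta$. ∎

Let $p(\gamma),q(\gamma),g(\gamma)$ be the maxima of the diagonal entries $p,q,g$ over the feasible points of gap at most $\gamma^4$.

**Lemma 8.** *We have $\min(\gamma,1)\le g(\gamma)\le\gamma$. If $\gamma\le t_0^2u$, then $\sqrt{u\gamma}\le q(\gamma)\le\sqrt{2u\gamma}$, and each of the $2^N$ values $y$ satisfies*
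$$p(\gamma)\ge2R^3uy^2\ \text{ if }\gamma\ge uy^4,\qquad\quad p(\gamma)\le16R^{-11}uy^2\ \text{ if }\gamma\le R^{-14}uy^4.$$

*Proof.* The lower bounds are attained at the points (15). Consider any feasible point with $\Delta\le\gamma^4$. Then $g^4\le f\le\gamma^4$. If $\gamma\le t_0^2u$, then Lemma 7 gives $z_{6N}\le2u$, and so $q^2\le2u\gamma$.

It remains to bound $p$. Clear denominators and write all equations of the rigid system as $\mathcal W\xi=0$. The integer matrix $\mathcal W$ has $O(N)$ rows and norm at most $t_0^2$. The product of its nonzero singular values is at least $1$, so each of them is at least $t_0^{-O(N)}$. By Lemma 7, our $\xi$ is within $t_0^{O(N)}\gamma^2$ of a vector $\xi'\in\ker\mathcal W$.

Then $\xi'$ solves the rigid system with slack $\theta'=\theta+\|\mathcal M(\xi-\xi')\|\le t_0^{O(N)}\gamma^2$. Apply (8) to $\xi'$ and return to $\xi$. This gives
$$h_0+\theta\le5\gamma/y^2+2R^{-14}uy^2+t_0^{O(N)}\gamma^2 .$$
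Since $\gamma\le t_0^2u$ and $u=t_0^{-2^N}$, the last term is at most $R^{-14}u$. For $\gamma\le R^{-14}uy^4$ the right side is therefore at most $8R^{-14}uy^2$. ∎

*Proof of Theorem 1.* There is a feasible point with $g=1$. By Lemma 3(a), the point $X^*(\infty)$ has $g\ge1/n$, and so its gap is at least $n^{-4}$. This proves (a).

Let $Y$ be $K$-close to a central point of gap $\gamma^4$. By $(*)$, its diagonal entries $Y_p,Y_q,Y_g$ are within a factor $R$ of $p(\gamma),q(\gamma),g(\gamma)$. Fix one of the $2^N$ values $y$, and note that $R^2y^4\le t_0^2$.

If $Y_g=Ruy^4$, then $uy^4\le\gamma\le R^2uy^4$. Lemma 8 gives
$$Y_p\ge2R^2uy^2>\sqrt2\,R^2uy^2\ge Y_q.$$
If $Y_g=R^{-15}uy^4$, then $R^{-16}uy^4\le\gamma\le R^{-14}uy^4$. Lemma 8 gives
$$Y_p\le16R^{-10}uy^2<R^{-9}uy^2\le Y_q.$$
Distinct values of $y$ differ by a factor of at least $t^9>R^4$. So we have found $2^{N+1}$ *test values* of $Y_g$ at which, in decreasing order, the sign of $Y_p-Y_q$ alternates. These signs are forced throughout the tube.

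The curve in (b) starts with $Y_g\ge2^{-n}/R$, which is above all test values. It ends with $Y_g\le R\varepsilon^{1/4}<R^{-15}u$, which is below all of them, because $u=R^{-6\cdot64^N}$. Hence each of the $2^{N+1}-1$ open intervals between consecutive test values contains the $g$-coordinate of a point of the curve on the hyperplane $Y_p=Y_q$. Choose one such point for each interval.

An arc of order at most $D$ that does not lie in this hyperplane contains at most $D$ of the chosen points. An arc that lies in it avoids all test values, so it contains at most one. Thus there are at least $(2^{N+1}-1)/D\ge2^N/D$ arcs. ∎

**Corollary 9.** *Let $n$ be large, let $K\ge4n$ be an integer, and take $N$ and $\varepsilon$ from Theorem 1.*

*(a) The worst-case number of scaling arcs needed to join two central points with finite parameters inside $\mathcal N_K$, over all programs (1) of size $n$, lies between $2^N/n^2$ and $2^{O(n^2)}$.*

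*(b) Run a method with steps of order at most $D$ on the program of Theorem 1. Suppose that its trajectory stays in a wide neighborhood with $\nu\ge n/K$, or in the Dikin ellipsoids of radius $1/2$ along the central path of a $\vartheta$-self-concordant barrier for $\mathcal P$ with $\vartheta\le K/8$. Then it needs at least $2^N/D$ steps to reduce the gap from $2^{1-n}$ or more to $\varepsilon/2$.*

*Proof.* Part (a) combines Theorems 1 and 2. For (b), a point in a Dikin ellipsoid of radius $1/2$ is $2$-close to the center, and the two gaps differ by a factor of at most $2$. So Lemma 3 and Theorem 1(a) show that both kinds of trajectory meet the hypotheses of Theorem 1(b). ∎

## References

[1] L. Ahlfors: An extension of Schwarz's lemma, *Trans. Amer. Math. Soc.* **43** (1938) 359–364.

[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

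[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. Végh: Interior point methods are not worse than Simplex, arXiv:2206.08810.

[4] X. Allamigeon, S. Gaubert and N. Vandame: No self-concordant barrier interior point method is strongly polynomial, *Proc. 54th ACM Symposium on Theory of Computing*, 2022.

[5] S. Basu and A. Mohammad-Nezhad: On the central path of semidefinite optimization: degree and worst-case convergence rate, arXiv:2105.06630.

[6] F. Behrend: On sets of integers which contain no three terms in arithmetical progression, *Proc. Nat. Acad. Sci. USA* **32** (1946) 331–332.

[7] G. Binyamini and D. Novikov: Complex cellular structures, *Ann. of Math.* **190** (2019) 145–248.

[8] J. De Loera and B. Sturmfels: The central path in linear programming, working notes.

[9] J. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming, *Found. Comput. Math.* **12** (2012) 509–540.

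[10] H. Fawzi and M. Safey El Din: A lower bound on the positive semidefinite rank of convex bodies, arXiv:1705.06996.

[11] S. Hoşten, I. Shankar and A. Torres: The degree of the central curve in semidefinite, linear, and quadratic programming, *Le Matematiche* **76** (2021).

[12] J. Lasserre: Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* **11** (2001) 796–817.

[13] A. Mohammad-Nezhad, P. Sampourmahani and T. Terlaky: Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080.

[14] Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] G. Pataki and A. Touzov: How do exponential size solutions arise in semidefinite programming?, arXiv:2103.00041.

[16] F. Permenter: A geodesic interior-point method for linear optimization over symmetric cones, *SIAM J. Optim.* **33** (2023).

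[17] I. Ruzsa and E. Szemerédi: Triple systems with no six points carrying three triangles, *Colloq. Math. Soc. János Bolyai* **18** (1978) 939–945.

[18] S. Tarasov and M. Vyalyi: Semidefinite programming and arithmetic circuit evaluation, *Discrete Appl. Math.* **156** (2008) 2070–2078.
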